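# Extensive Topological Entropy of Random Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic prediction about random recurrent neural networks is that their chaos is extensive: above the critical gain, the entropy should be proportional to the number of neurons. In this work, we prove this for the topological entropy of the noiseless network $x\mapsto\tanh(Jx)$, where $J$ is an $N\times N$ matrix with independent $\mathcal N(0,g^2/N)$ entries. For every $g>1$, the entropy lies between $c(g)N$ and $N\log(3g)$ with probability tending to one. Time tends to infinity at fixed $N$ and fixed weights. We also obtain an ergodic measure with order $N$ positive Lyapunov exponents, and show that a random orbit expands order $N$ directions for an exponentially long time.

## 1. Introduction

Random recurrent networks are a standard model of irregular activity in neural circuits. Sompolinsky, Crisanti and Sommers predicted that they become chaotic when the gain exceeds one [SCS88], and the discrete-time theory was developed in [MSS92]. Engelken, Wolf and Abbott found numerically that the entropy grows linearly with the number of neurons, and they trace the conjecture of extensive chaos to [SCS88]; see [EWA23].

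The difficulty in proving such a statement is the order of limits. Mean-field theorems such as [MS02] fix the time horizon and let $N\to\infty$. Entropy requires infinitely many iterations of one matrix, and the randomness of that matrix is eventually exhausted. Related work includes the mean number of equilibria [WT13], Li–Yorke chaos for random networks with a one-dimensional state [CPSS22], and large-$N$ theories of the Lyapunov spectrum [Cla26, WD26]. We know of no earlier proof of a linear lower bound on the entropy of the noiseless network.

Bu, Zhang and Luo related the size of a network to its topological entropy [BZL20]. Their argument combines two facts about interval maps: a network has a bounded number of simple pieces, and entropy has witnesses that survive perturbation. The second fact comes from a semicontinuity theorem special to dimension one.

In this work, we prove extensivity. We define a finite-time certificate that an orbit expands $\alpha N$ directions; like the witnesses in [BZL20], it survives small perturbations. Pieces of the corresponding surface have short descriptions, so a union bound covers all of them, however late they occur. We then show that the certificate is renewed outside an exponentially small fraction of the volume.

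Several tools are borrowed. Gaussian conditioning is used as in [Bol14, BM11], and the variance recursion is that of [MSS92, PLR+16]. Lemma 9 is modelled on presampling for random oracles [Unr07]. Lemma 6 is a bunching argument in the style of [HPS77], and the final volume recursion resembles that of [PS10].

## 2. Preliminaries

### 2.1. Background about dynamical systems

Let $f$ be a continuous map of a compact metric space. A set is $(t,\epsilon)$-separated if the orbits of any two of its points are more than $\epsilon$ apart at some time in $[0,t]$. If $n(t,\epsilon)$ is the largest size of such a set, then
$$h_{top}(f)=\lim_{\epsilon\to0}\limsup_{t\to\infty}\frac1t\log n(t,\epsilon).$$
An $L$-Lipschitz map of an $N$-dimensional cube, with $L\ge1$, has entropy at most $N\log L$. Also, $h_{top}(f)$ is the supremum of the entropies of the ergodic measures [KH95]. For a $C^1$ map, the entropy of an ergodic measure is at most the sum of its positive Lyapunov exponents [Rue78].

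### 2.2. Random recurrent networks

We call $\phi$ *admissible* if it is odd and $C^3$, its first three derivatives are bounded, $|\phi|\le1$, $\phi'(0)=1$, and $\phi''<0$ on $(0,\infty)$. Fix such a $\phi$ and a gain $g>1$. Let $J$ have independent $\mathcal N(0,g^2/N)$ entries. The network is
$$f(x)=\phi(Jx),$$
where functions and products act coordinatewise. It maps $\mathbb R^N$ into $[-1,1]^N$, so its entropy is the same on every cube containing $[-1,1]^N$.

We use $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$ and the associated norm $\|\cdot\|$. The space $\mathbb R^k$ keeps its Euclidean norm $|\cdot|$. We write $\mathrm{law}(x)$ for the empirical distribution of the coordinates, $d_{BL}$ for the bounded Lipschitz distance, and $[a]_K$ for $a$ clipped to $[-K,K]$.

A *slope matrix* is a diagonal matrix with entries in $[0,1]$. We identify it with its diagonal, so $\|\Delta\|$ is a vector norm, distinct from $\|\Delta\|_{op}$. The mean value theorem gives $f(x')-f(x)=\Delta J(x'-x)$ for a slope matrix $\Delta$, which we call the *secant slope*.

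Let $\zeta$ be a standard normal variable and $F(\theta)=\mathbb E\phi(g\sqrt\theta\,\zeta)^2$. The function $F$ increases, while $F(\theta)/\theta$ decreases strictly from $g^2$ to $0$. Hence $F$ has a unique positive fixed point $q$, which attracts compact subsets of $(0,\infty)$ uniformly. Put $\sigma=g\sqrt q$, $L=3g$, and
$$\bar d=\mathbb E\phi'(\sigma\zeta),\qquad \mu=g\big(\mathbb E\phi'(\sigma\zeta)^2\big)^{1/2},$$
$$\beta=q^{-1}\mathbb E[\sigma\zeta\,(\phi\phi')(\sigma\zeta)],\qquad \gamma=g^2q^{-1}\mathbb E[(1-\zeta^2)\phi'(\sigma\zeta)^2].$$
These constants satisfy
$$g\bar d<1<\mu<L,\qquad 0<\beta<1,\qquad \gamma\ge0.\tag{1}$$
Indeed, if $c_p$ are the orthonormal Hermite coefficients of $\phi(\sigma\zeta)$, then $q=\sum c_p^2$, $qg^2\bar d^2=c_1^2$ and $q\mu^2=\sum pc_p^2$. Next, $0<x\phi'(x)/\phi(x)<1$ for $x\neq0$. Finally, $\phi'(x)^2$ decreases with $|x|$.

We use Gaussian concentration in the following form [Led01]. A nonnegative $\lambda$-Lipschitz function of a standard Gaussian vector differs from its $L^2$ norm by more than $r+\lambda$ with probability at most $2e^{-r^2/2\lambda^2}$. We also need two facts about $J$, proved in Appendix A.

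**Lemma 1.** *Let $e_1,e_2,\dots$ be orthonormal, with each $e_i$ a measurable function of $Je_1,\dots,Je_{i-1}$. Then the vectors $Je_i/g$ are independent standard Gaussian vectors.*

We call $e_i$ a *query* and $Je_i$ its *answer*.

**Lemma 2.** *There are $\epsilon_0>0$, $C_0\ge1$ and $\rho<1$ such that the following holds with probability tending to one. We have $\|J\|_{op}\le L$, and*
$$\|\Delta_mJ\cdots\Delta_1J\|_{op}\le C_0\rho^m$$
*for all $m$ and all slope matrices with $\|\Delta_j-\bar d\|\le\epsilon_0$.*

## 3. Informal statement of the main results

The first result determines the order of the entropy.

**Theorem 3** (Informal version of Theorem 15). *For every $g>1$, with probability tending to one, $h_{top}(f)=\Theta(N)$.*

The second concerns the number of unstable directions.

**Theorem 4** (Informal version of Corollary 16 and Theorem 17). *With probability tending to one, $f$ has an ergodic measure with $\Omega(N)$ positive Lyapunov exponents. Along the orbit of a Gaussian initial state, $\Omega(N)$ directions expand exponentially until time $e^{\Omega(N)}$.*

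## 4. Connection between topological entropy and the size of random networks

First, let us fix the parameters. Constants $c,C,c_*,\epsilon_1$ depend only on $\phi$ and $g$. The constant $c_*$ comes from Lemma 8, and $\epsilon_1$ is chosen small in the proofs of Lemma 10 and Proposition 14. We then choose $\alpha$ small, and finally $N$ large. Put
$$k=\lceil\alpha N\rceil,\quad \Lambda=\log(1/\alpha),\quad \ell=\lceil1000\log_\mu(1/\alpha)\rceil,\quad M=\alpha^{-2}L^{2\ell},$$
$$\delta=M^{-4},\qquad W=\lceil100\log_\mu M\rceil,\qquad \vartheta=L^{-40W}.$$
Thus $W=\Theta(\Lambda)$ and $\ell\le W/200$. Throughout, **$o(1)$ tends to zero as $\alpha\to0$**, uniformly in $N\ge N_0(\alpha)$ and in the orbits and times considered.

### 4.1. A finite-time certificate

Fix a $k$-dimensional subspace $E_0$ and a vector $x^\circ\perp E_0$ with $|\|x^\circ\|^2-q|\le2\alpha$. For $s\in E_0$ with $\|s\|\le1/2$, define
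$$x_t=f^t(x^\circ+s),\quad h_t=Jx_t,\quad D_t=\mathrm{diag}\,\phi'(h_t),\quad A_t=D_tJ.$$
For $w\in E_0$, put $w_t=A_{t-1}\cdots A_0w$ and $|w|_{t,s}=\|w_t\|$. Let $E_t=\{w_t:w\in E_0\}$ and $R_t=(N/k)JP_{E_t}J^T$, where $P_{E_t}$ is the orthogonal projection. We display the argument $s$ when needed.

**Definition 5.** For $r\ge1$, the parameter $s$ is *$r$-good at time $t$* if:

- **(G1)** $d_{BL}(\mathrm{law}(h_t),\mathcal N(0,\sigma^2))\le r\epsilon_1$.
- **(G2)** $\|A_tv\|\ge\mu^{1-r/200}\|v\|$ for all $v\in E_t$.
- **(G3)** If $t\ge\ell$, then $\|\Delta_{t-1}J\cdots\Delta_{t-\ell}J\|_{op}\le r\mu^{1.005\ell}$ whenever each slope matrix $\Delta_j$ differs from $D_j$ in at most $k/r$ entries.
- **(G4)** The entrywise square $R_t\circ R_t$ has at least $N/4$ eigenvalues that are at least $c_*/r$.

**Lemma 6.** *Suppose $\|J\|_{op}\le L$ and $s$ is 2-good at all times before $t$.*

*(a) If $i\le j\le t$ and the slope matrices satisfy $\|\Delta_p-D_p\|\le1/M$, then*
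$$\|\Delta_{j-1}J\cdots\Delta_iJ\|_{op}\le M\mu^{1.01(j-i)}.$$

*(b) Let $j\le t$ and $\theta\le M^{-3}$. If $\|B_i-A_i\|_{op}\le\theta\mu^{(i-t)/2}$ for $i<j$, then for $w\in E_0$,*
$$\|B_{j-1}\cdots B_0w-w_j\|\le M^2\theta\mu^{(j-t)/2}\|w_j\|.$$

*(c) Suppose $|s'-s|_{t,s}\le1/N$. Then $\|x_t(s')-x_t(s)\|\ge\frac12|s'-s|_{t,s}$. For $j\le t$, the norms $|\cdot|_{j,s}$ and $|\cdot|_{j,s'}$ agree within a factor $1.1$. If $s$ is $r$-good at $j$ with $r\le2$, then $s'$ is $(r+C_\alpha N^{-1/2}\mu^{(j-t)/2})$-good at $j$.*

*Proof.* (a) At most $k/2$ entries of $\Delta_p-D_p$ exceed $2/(M\sqrt\alpha)$ in absolute value. Setting the other entries to zero changes a product of $\ell$ factors by at most $2\ell L^\ell/(M\sqrt\alpha)\le1$. By (G3), each block of $\ell$ factors therefore has norm at most $3\mu^{1.005\ell}\le\mu^{1.01\ell}$. Bound the last block, complete or not, by $L^\ell$.

(b) The difference equals
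$$\sum_{i<j}A_{j-1}\cdots A_{i+1}(B_i-A_i)B_{i-1}\cdots B_0w.$$
By induction and (G2), $\|B_{i-1}\cdots B_0w\|\le2\mu^{-0.99(j-i)}\|w_j\|$. By (a), the sum has norm at most $2M\theta\mu^{(j-t)/2}\|w_j\|\sum_{p\ge1}\mu^{-0.48p}$, which suffices.

(c) Apply (b) inductively to the secant matrices. This gives $\|x_j(s')-x_j(s)\|\le2N^{-1}\mu^{0.99(j-t)}$, and hence
$$|h_j(s')-h_j(s)|_\infty\le2LN^{-1/2}\mu^{(j-t)/2},$$
which supplies the hypothesis for the next step. Thus (b) holds with $\theta=CN^{-1/2}$ both for the secant matrices and for $A_j(s')$. The first two claims follow. Moreover, $D_j$ and $P_{E_j}$ change by at most $C_\alpha N^{-1/2}\mu^{(j-t)/2}$ in operator norm. This gives the last claim, using $\|X\circ Y\|_{op}\le\|X\|_{op}\|Y\|_{op}$ for (G4). ∎

### 4.2. Experiments with short descriptions

Next, let us describe orbit segments by finitely many choices. Fix a $\vartheta$-net of the pairs $(x,O)$, where $\|x\|\le2$ and $O:\mathbb R^k\to\mathbb R^N$ is linear with $\|O\|_{op}\le1$. We call its members *discs*. There are at most $e^{C\Lambda kN}$ discs. Fix also a $\vartheta$-net $\mathcal C$ of the unit ball of $\mathbb R^k$, of size at most $e^{C\Lambda k}$.

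An *experiment* on a disc specifies a point $\mathbf c\in\mathcal C$. For each $0\le j\le11W$, it also specifies at most $2k$ coordinates and values for them in $\vartheta\mathbb Z\cap[0,1]$. It computes
$$y_0=x+O\mathbf c,\qquad y_{j+1}=f(y_j),$$
and forms $d_j$ from $\phi'(Jy_j)$ by overwriting the specified coordinates. There are two types.

- A *vector experiment* also computes $v_{j+1}=d_j\,Jv_j$ from a specified starting time and vector. The vector is $O\mathbf c'$ with $\mathbf c'\in\mathcal C$, or a point of a fixed $\vartheta$-net of the unit sphere of a coordinate block. Here the coordinates are divided into $\lceil N/k\rceil$ blocks of size at most $k$.
- A *frame experiment* applies the same recursion to all $k$ columns of $O$, starting at time $0$.

There are at most $e^{C\Lambda^2k}$ experiments on each disc.

Experiments will be run in succession. Let $U$ be the span of the queries made before the current experiment, and put $P=P_U$. A vector experiment computes some further vectors. Write
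$$z_j=y_j-Py_j,\qquad a_j=JPy_j,\qquad b_j=JPv_j/\|v_j\|,$$
with $b_j=0$ if $v_j=0$. Let $\Psi(a,a')=\int_0^1\mathbb E\phi'(ra+a'\zeta)\,dr$, so that $a\Psi(a,a')=\mathbb E\phi(a+a'\zeta)$. Define slope matrices and remainders by
$$\Delta_j=\Psi(a_j,g\|z_j\|),\qquad y_{j+1}=\Delta_jJy_j+\xi_j,\tag{2}$$
$$\Delta_j^K=\bar d+(d_j-\bar d)(1-K/|b_j|)_+,\qquad v_{j+1}=\Delta_j^KJv_j+\xi_j^K.\tag{3}$$
The experiment queries all $y_j$ and $v_j$. It also queries all defined vectors $\Delta_{j+m}J\cdots\Delta_{j+1}J\xi_j$, and their analogues for (3), for integers $0\le m\le\Lambda^{1/3}$ and $1\le K\le\Lambda^{1/3}$.

We orthonormalize the queries and pad them by a fixed rule. A vector experiment then makes exactly $\lfloor\Lambda^2\rfloor$ new queries, and a frame experiment makes $k\lfloor\Lambda^2\rfloor$. Let $Z\perp U$ be their span, and let $\mathcal U=U+JU+\mathbb R\mathbf 1$.

Fix an enumeration of the following Lipschitz functions of $(a,a',b,b')\in\mathbb R^4$:
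$$\phi(a+b),\quad\psi(a+b),\quad b-[b]_K,\quad\Psi(a,a')[b]_K,\quad(\phi'(b)-\bar d)[a]_K,$$
$$(\phi'(b)-\bar d)[b']_K,\quad\phi'(b)[b']_K,\quad(\phi\phi')(b),\quad(\phi\phi')(b)[b']_K.$$
Here $K$ ranges over the positive integers, and $\psi$ over a countable family of bounded Lipschitz functions that determines weak convergence. Rescale each function to be 1-Lipschitz.

**Definition 7.** A vector experiment is *typical* if
$$\Big|\,\|\Phi(a,a',Jz,Jz')-u\|-\big(\mathbb E\|\Phi(a,a',\omega,\omega')-u\|^2\big)^{1/2}\Big|\le\frac{\|z\|+\|z'\|}{\Lambda}+\vartheta\tag{4}$$
for the first $\lfloor\Lambda\rfloor$ functions $\Phi$ and all $a,a',u\in\mathcal U$ and $z,z'\in Z$ of norm at most $\Lambda$. The pairs $(\omega_i,\omega_i')$ are independent centered Gaussians whose covariance is $g^2$ times the Gram matrix of $z,z'$.

A frame experiment is *typical* if the following holds for every linear $T:\mathbb R^k\to U\oplus Z$ with $\|T\|_{op}\le2$ and $\|P_ZT\mathbf c\|\ge|\mathbf c|/2$ for all $\mathbf c$. With $R=(JT)(JT)^T/k$, the matrix $R\circ R$ has at least $N/4$ eigenvalues that are at least $2c_*$.

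An experiment *fails* if it is not typical and $\|J|_{U\oplus Z}\|_{op}\le L$.

Give a vector experiment the weight $\mathrm{wt}=N/\Lambda^3$, and a frame experiment the weight $kN/\Lambda^3$. The next lemma is proved in Appendix A.

**Lemma 8.** *For a suitable $c_*>0$, if $\dim U\le2\Lambda^7k$, then an experiment $e$ fails with probability at most $e^{-2\,\mathrm{wt}(e)}$, conditionally on the earlier answers.*

**Lemma 9.** *With probability tending to one, every disc has a list of experiments whose query space $U$ has dimension at most $2\Lambda^7k$, and such that every experiment run directly after this list is typical.*

*Proof.* For a fixed disc, $\sum_e e^{-\mathrm{wt}(e)}\le1/2$. Consider lists whose total weight first reaches $\Lambda^2kN$ at their last entry. They make at most $2\Lambda^7k$ queries. By Lemma 8, the probability that some such list consists entirely of failures is at most
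$$e^{-\Lambda^2kN}\sum_{p\ge1}\Big(\sum_e e^{-\mathrm{wt}(e)}\Big)^p\le e^{-\Lambda^2kN}.$$
A union bound excludes this for all discs. Now assume $\|J\|_{op}\le L$ and append failing experiments as long as possible. The process stops before the weight reaches $\Lambda^2kN$. ∎

From now on, we assume that $J$ satisfies Lemmas 2 and 9.

### 4.3. Dynamics in a typical experiment

Let us record three consequences of the definitions. First, polarization in (4) gives, for a fixed $\Phi$ and bounded arguments,
$$\langle u,\Phi(a,a',Jz,Jz')\rangle=\langle u,\mathbb E\Phi(a,a',\omega,\omega')\rangle+o(1)\quad(u\in\mathcal U,\ \|u\|\le1).\tag{5}$$
Second, apply (4) to $b-[b]_K$. There is an increasing function $\iota$, with $\iota(r)\to0$ as $r\to0$, such that
$$\|e\,Jz\|\le\big(\iota(\|e\|)+o(1)\big)\|z\|\qquad(|e|_\infty\le1,\ z\in Z).\tag{6}$$
The same estimate lets us remove the clipping of $Jz$ and $Jz'$ in the test functions.

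Third, consider $m$ consecutive steps $u_{i+1}=\Delta_iJu_i+\xi_i$ of (2) or (3), with $m$ and $K$ fixed and $\|u_j\|\le1$. Suppose that $\|\Delta_i-\bar d\|\le\epsilon_0$, $\|P\xi_i\|\le\epsilon$, and $\|P\Delta_iJz\|\le\epsilon\|z\|$ for $z\in Z$. Then
$$\|Pu_{j+m}\|\le C_0\rho^m+C_m\epsilon.\tag{7}$$
To see this, expand the recursion. Lemma 2 bounds the homogeneous term. Every other term is obtained from some $\xi_i$ by repeatedly applying maps $\Delta J$ to queried vectors $u$. For such vectors, $\|P\Delta Ju\|\le L\|Pu\|+\epsilon\|u\|$.

The next lemma shows that a small distance from $U$ grows until the orbit is almost orthogonal to $U$.

**Lemma 10.** *In a typical vector experiment, suppose that $\mathrm{law}(Jy_j)$ is within $3\epsilon_1$ of $\mathcal N(0,\sigma^2)$ for $10W-1\le j<11W$. Suppose also that $\|z_j\|\ge\delta^3/2$ for $j=10W$ or $j=10W+1$. Then, for $10.7W\le j\le11W$,*
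$$\|Py_j\|=o(1),\qquad\|y_j\|^2=q+o(1).\tag{8}$$

*Proof.* Put $\theta_j=\|z_j\|^2$ and $V_j=N^{-1}\sum_i\mathrm{Var}\,\phi(a_{j,i}+g\sqrt{\theta_j}\,\zeta)$. Taking $u=Py_{j+1}$ in (4) gives
$$\|z_{j+1}\|\ge\sqrt{V_j}-C\|z_j\|/\Lambda-C\vartheta.$$
The first Hermite coefficient gives $\mathrm{Var}\,\phi(a+r\zeta)\ge r^2(\phi'(a)^2-Cr)$. Since $\|a_j-Jy_j\|\le L\|z_j\|$, we obtain
$$V_j\ge\theta_j\big(\mu^2-C\epsilon_1-C\sqrt{\theta_j}\big).$$
Thus, for small $\epsilon_1$, there is a constant $\theta_*>0$ such that $\|z_{j+1}\|\ge\mu^{1/2}\|z_j\|$ whenever $\delta^3/2\le\|z_j\|\le\sqrt{\theta_*}$. The value $\theta_*$ is reached within $W/4+C$ steps.

For larger $\theta_j$, define
$$\Theta(\theta)=\sum_pc_p^2\big(1-(1-\theta/q)_+^p\big).$$
This function is nondecreasing, and $\Theta(\theta)>\theta$ on $(0,q)$. By (5), the convolution $\mathrm{law}(a_j)*\mathcal N(0,g^2\theta_j)$ is within $4\epsilon_1$ of $\mathcal N(0,\sigma^2)$. If the two were equal, characteristic functions would give $\theta_j\le q$ and $\mathrm{law}(a_j)=\mathcal N(0,\sigma^2-g^2\theta_j)$. In that case $V_j=\Theta(\theta_j)$. The laws of $a_j$ have bounded second moments, so compactness shows that $|V_j-\Theta(\theta_j)|$ is uniformly small when $\epsilon_1$ is small.

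Consequently, for any fixed $\epsilon'>0$ and small enough $\epsilon_1$, a bounded number of further steps gives $\theta_j\ge q-\epsilon'$, and this bound persists. Also $\|y_j\|^2\le q+C\epsilon_1$. Choose $\epsilon'$ and then $\epsilon_1$ so that, for $j\ge10.5W$,
$$\|\Delta_j-\bar d\|\le C\big(\|a_j\|+|g\sqrt{\theta_j}-\sigma|\big)\le\epsilon_0.$$

By (5), $\|P\Delta_jJz\|=o(1)$ for unit $z\in Z$. Moreover,
$$\xi_j=\phi(a_j+Jz_j)-\mathbb E\phi(a_j+g\sqrt{\theta_j}\,\zeta)-\Delta_jJz_j,$$
so $\|P\xi_j\|=o(1)$. Since $m$ is arbitrary in (7), we get $\|Py_j\|=o(1)$ for $j\ge10.6W$. Now (4) gives $\|y_{j+1}\|^2=F(\|y_j\|^2)+o(1)$, and attraction to $q$ proves (8). ∎

**Lemma 11.** *In a typical vector experiment, suppose that (8) holds uniformly on an interval containing $j,\dots,j+m-1$, where $m\ge1$ is fixed. Normalize $\|v_j\|=1$. Then $\mathrm{law}(Jy_j)$ is within $o(1)$ of $\mathcal N(0,\sigma^2)$, and*
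$$\|Pv_{j+m}\|\le C_0\rho^m+o(1),\tag{9}$$
$$\|v_{j+1}\|=\big(\mu^2\|v_j-Pv_j\|^2-\gamma\langle v_j,y_j\rangle^2\big)_+^{1/2}+O(\|Pv_j\|)+o(1),\tag{10}$$
$$\langle v_{j+1},y_{j+1}\rangle=\beta\langle v_j,y_j\rangle+o(1),\tag{11}$$
$$\|v_{j+m}\|\le C_1\mu^m+o(1),\tag{12}$$
*where $C_1$ does not depend on $m$.*

*Proof.* The first assertion follows from (5) and (8). Put $z'=v_j-Pv_j$, so that $Jv_j=b_j+Jz'$. Since $\|d_j-\phi'(Jz_j)\|=o(1)$, we may replace $d_j$ by $\phi'(Jz_j)$ when it multiplies a bounded vector. By (6), we may also do so when it multiplies $Jz'$.

For (9), note that $\|\Delta_j^K-\bar d\|\le L/K$ and
$$\xi_j^K=(d_j-\bar d)[b_j]_K+(d_j-\bar d)Jz'-(\Delta_j^K-\bar d)Jz'.$$
By (5), the first two terms have projection $o(1)$ on $U$. For the first this uses $\mathbb E\phi'(\omega)=\bar d+o(1)$, and for the second the symmetry $(\omega,\omega')\mapsto(-\omega,-\omega')$. The third term has norm at most $\iota(L/K)+o(1)$. Similarly, $\|P\Delta_j^KJz\|\le\iota(L/K)+o(1)$ for unit $z\in Z$. The same estimates, scaled by $\|v_i\|\le L^m$, hold at the following steps. Apply (7) and let $K$ be arbitrarily large.

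Gaussian regression and (4) give
$$\|d_jJz'\|^2=\mathbb E[\phi'(\omega_1)^2\omega_1'^2]+o(1)=\mu^2\|z'\|^2-\gamma\langle v_j,y_j\rangle^2+o(1).$$
Together with $\|d_jb_j\|\le L\|Pv_j\|$, this proves (10).

Up to $o(1)$, the left side of (11) is $\langle(\phi\phi')(Jz_j),b_j+Jz'\rangle$. The term with $b_j\in\mathcal U$ is $o(1)$, since $\phi\phi'$ is odd. Gaussian regression evaluates the other term as $\beta\langle v_j,y_j\rangle+o(1)$.

Finally, (9) and (10) give $\|v_{i+1}\|\le\mu\|v_i\|+C+o(1)$ for $j\le i<j+m$. Since $\mu>1$, this proves (12). ∎

### 4.4. Renewal of the certificate

We now transfer these estimates to true orbits.

**Lemma 12.** *Let $t\ge10W$ and $t_0=t-10W$. Let $s,s_0$ be 2-good before time $t+W$, with $|s-s_0|_{t,s_0}\le1$ and*
$$|h_j(s)-h_j(s_0)|_\infty\le\delta\mu^{(j-t)/2}\qquad(0\le j\le t).\tag{13}$$
*Choose a disc approximating $x_{t_0}(s_0)$ and an isometry onto $E_{t_0}(s_0)$, and let $U$ be its subspace from Lemma 9. If $\mathrm{dist}(x_j(s),U)\ge\delta^3$ for $j=t$ or $j=t+1$, then $s$ is 1-good at time $t+W$.*

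*Proof.* We first construct experiments that follow the orbit of $s$. By (13), Lemma 6(b) applies at $s_0$, with $\theta=C\delta$, to the secant matrices and to $A_j(s)$. Since $|s-s_0|_{t_0,s_0}\le\mu^{-9.9W}$, there is a choice of $\mathbf c$ with
$$\|y_0-x_{t_0}(s)\|\le\mu^{-14.9W}.$$
Apply Lemma 6(a) inductively to the secant slopes between these two orbits. It gives
$$\|y_j-x_{t_0+j}(s)\|\le M\mu^{1.01j-14.9W}\le\mu^{-3.7W}\qquad(j\le11W).$$
Thus $\phi'(Jy_j)$ and $D_{t_0+j}(s)$ differ by more than $\mu^{-3W}$ in at most $k$ entries. By overwriting, the $d_j$ can approximate, entrywise within $\mu^{-3W}$, any slope matrices that differ from $D_{t_0+j}(s)$ in at most $k$ entries.

First approximate the matrices $D_{t_0+j}(s)$ themselves. For $w\in E_0$, start from $v_0=O\mathbf c'$, where $\mathbf c'$ is the coordinate vector of $w_{t_0}(s_0)$. By Lemma 6(b), its relative distance from $w_{t_0}(s)$ is at most $\mu^{-4W}$. Each step adds a relative error at most $L\mu^{-3W}$. By Lemma 6(a) and (G2), each relative error is later multiplied by at most $M\mu^{0.22W}$. Hence
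$$\|v_j-w_{t_0+j}(s)\|\le\mu^{-2W}\|w_{t_0+j}(s)\|\qquad(j\le11W).\tag{14}$$
This holds for all $w$ in the frame experiment, by linearity. It also holds in a vector experiment, after normalizing $\mathbf c'$ and rounding it to $\mathcal C$.

All these experiments have the same $y_j$ and are typical. Lemma 10 therefore gives (8), and Lemma 11 gives (G1).

For (G2), condition (G2) at earlier times and (14) give $\|v_{11W}\|\ge\frac12\|v_{11W-m}\|$ for every fixed $m$. By (9) and (11), both $\|Pv_{11W}\|$ and $|\langle v_{11W},y_{11W}\rangle|$ are $o(\|v_{11W}\|)$. By (10), the next expansion factor is $\mu+o(1)$. Now (14) proves (G2).

For (G4), compose an isometry onto $E_{t+W}(s)$ with the linear map $w_{t+W}(s)\mapsto v_{11W}$. By the preceding paragraph, the resulting $T$ satisfies the conditions of Definition 7. By (14),
$$\|R\circ R-R_{t+W}\circ R_{t+W}\|_{op}\le C\alpha^{-2}\mu^{-2W}\le c_*.$$
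This proves (G4).

For (G3), approximate the given slope matrices, and start a vector experiment at time $11W-\ell$ in one coordinate block. Fix $m$ with $2C_1\le\mu^{0.001m}$. Iterating (12) bounds the growth by $L^m\mu^{1.001\ell}$. Rounding the vector and the slopes adds at most $1$. There are at most $2/\alpha$ blocks, so the full operator norm is at most
$$\sqrt{2/\alpha}\,\big(L^m\mu^{1.001\ell}+1\big)\le\mu^{1.005\ell}.\qquad∎$$

**Lemma 13.** *With probability tending to one, every $s$ with $\|s\|\le2\sqrt\alpha$ is 1-good at all times up to $11W$.*

*Proof.* Use the deterministic pair consisting of $x^\circ$ and an isometry onto $E_0$, with $U=\{0\}$. By Lemma 8 and a union bound, all experiments on this pair are typical with probability tending to one.

Initially, $\|y_0\|^2=q+o(1)$. The recursion $\|y_{j+1}\|^2=F(\|y_j\|^2)+o(1)$ then gives (8) throughout. For $v_0\in E_0$, the ratio $|\langle v_j,y_j\rangle|/\|v_j\|$ is initially $o(1)$. While it is small, (10) shows that $\|v_j\|$ increases, and (11) contracts the ratio by the factor $\beta$, up to $o(1)$. It therefore stays $o(1)$, and every expansion factor is $\mu+o(1)$.

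The initial rounding error is $O(\vartheta)$. With suitable overwriting, the Lipschitz bound $L$ shows that the experiments follow the true orbits and their initially unit tangent vectors within $L^{-16W}$. Conditions (G1)–(G4) now follow at each time as in Lemma 12. ∎

The following proposition is the main estimate. Volume means Lebesgue measure on $E_0$.

**Proposition 14.** *Let $t\ge10W$. Let $B$ be a measurable set of parameters of norm at most $1/4$ that are 2-good before $t+W$ and not 1-good at $t+W$. Put*
$$B^+=\bigcup_{s\in B}\{s':|s'-s|_{t,s}<2\alpha\delta\}.$$
*Then $\mathrm{vol}(B)\le e^{-\alpha^4N}\mathrm{vol}(B^+)$.*

*Proof.* For $s\in B$, choose $s'=s+w$ at random so that $w_t/(\alpha\delta)$ is a centered isotropic Gaussian in $E_t(s)$ with mean square norm $1$. Let $\mathcal K(s,s')$ be the density of $s'$. Define integer vectors by coordinatewise rounding:
$$n_j=\mathrm{round}\left(\frac{h_j(s')-h_j(s)}{\delta\mu^{(j-t)/2}}\right),\qquad 0\le j\le t.$$
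Write $s\sim s'$ if $|w|_{t,s}<2\alpha\delta$ and
$$\sum_i|n_{j,i}|\le\alpha^5\mu^{(j-t)/2}N\qquad\text{for all }j\le t.\tag{15}$$

*Step 1: $s\sim s'$ has probability at least $1/2$.* By (G2), each coordinate of $Jw_j$ is a centered Gaussian with standard deviation at most $L\sqrt\alpha\,\delta\mu^{0.99(j-t)}$. Markov's inequality, summed over $j$, shows that with probability at least $3/4$ we have $|w|_{t,s}<2\alpha\delta$ and
$$\|(Jw_j)^2\|\le C\alpha\delta^2\mu^{1.9(j-t)}\qquad\text{for all }j\le t.$$
Put $e_j=x_j(s')-x_j(s)-w_j$. Then $e_0=0$, and $e_{j+1}$ differs from $\Delta_jJe_j$ by at most $C\|(Jw_j)^2\|$. Here $\Delta_j$ is the secant slope between $x_j(s)+w_j$ and $x_j(s')$. Induction with Lemma 6(a) gives
$$\|e_j\|\le CM\alpha\delta^2\mu^{1.9(j-t)}.$$

Now use $|\mathrm{round}(a+b)|\le C(a^{12}+b^2)$, with $a$ and $b$ the contributions of $Jw_j$ and $Je_j$. The expected coordinate average of $a^{12}$ is at most $C\alpha^6\mu^{5(j-t)}$. On the event above, the average of $b^2$ is at most $CM^2\delta^2\mu^{2(j-t)}$. By Markov's inequality again, (15) fails on that event with probability $O(\alpha)$.

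*Step 2: partition into classes.* Fix $s'$, and partition the set $\{s\in B:s\sim s'\}$ according to $(n_0,\dots,n_t)$. For small $\epsilon$, there are at most $e^{C\epsilon\log(1/\epsilon)N}$ integer vectors with $\sum_i|n_i|\le\epsilon N$. Thus there are at most $e^{C\alpha^5\Lambda N}$ classes, independently of $t$.

Fix a class and a member $s_0$. Every member $s$ satisfies (13). By Lemma 6(b), the norms $|\cdot|_{t,s}$ and $|\cdot|_{t,s_0}$ agree within a factor $1+C\alpha^4$. Using the derivative at $s_0$, introduce the coordinates
$$u=\frac{(s-s_0)_t}{\alpha\delta},\qquad u_0=\frac{(s'-s_0)_t}{\alpha\delta}.$$
We have $\|u_0\|\le2$, and $\|u\|\le5$ on the class. On the class, the measure $\mathcal K(s,s')\,ds$ is at most $e^{C\alpha^4k}$ times the isotropic Gaussian measure $\nu$ on $E_t(s_0)$ with mean $u_0$ and total variance $1$.

*Step 3: each class has small Gaussian measure.* Let $U$ be the subspace that Lemma 12 attaches to $s_0$. Since $s\in B$, both $x_t(s)$ and $x_{t+1}(s)$ are within $\delta^3$ of $U$. Put $h=h_t(s_0)$ and $H=h_t(s)-h$, so that $|H|_\infty\le\delta$. By Taylor's formula, $\phi''(h)H^2$ is within $C\delta^3$ of
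$$V=U+A_t(s_0)U+\mathrm{span}\{x_{t+1}(s_0),\,A_t(s_0)x_t(s_0)\}.$$

Let $I$ be the set of coordinates where $|\phi''(h_i)|<c$ or $|(Ju_0)_i|>1/(2\alpha)$. By (G1), suitable small constants $c,\epsilon_1$ ensure $|I|\le N/20$. Let $V'$ be the sum of $\mathbb R^I$ and the space of vectors $v/\phi''(h)$, $v\in V$, restricted to the complement of $I$. Then $\dim V'\le N/8$.

Lemma 6(b) gives $\|H/(\alpha\delta)-Ju\|\le CM^2\delta$. Also $|H/(\alpha\delta)|_\infty\le1/\alpha$. Hence, on the class,
$$G(u):=\mathrm{dist}\big([Ju]_{1/\alpha}^2,V'\big)\le CM^2\delta/\alpha+C\delta/\alpha^2=o(1).\tag{16}$$

Under $\nu$, the vector $Ju$ has covariance $R=R_t(s_0)$. The covariance of $(Ju)^2$ is therefore
$$2R\circ R+4\,\mathrm{diag}(Ju_0)\,R\,\mathrm{diag}(Ju_0)\succeq2R\circ R.$$
By (G4), $\mathbb E_\nu\,\mathrm{dist}((Ju)^2,V')^2\ge c_*/8$. Outside $I$, each coordinate of $Ju$ has mean at most $1/(2\alpha)$ in absolute value and standard deviation at most $L/\sqrt\alpha$. Clipping thus changes its square by $o(1)$ in $L^2$. It follows that $\mathbb E_\nu G^2\ge c_*/16$.

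The function $G$ is $(C/\alpha)$-Lipschitz, and $\nu$ has variance $1/k$ in each direction. By Gaussian concentration, (16) has $\nu$-probability at most $2e^{-c\alpha^2k}$.

Finally, Fubini's theorem and the three steps give
$$\tfrac12\mathrm{vol}(B)\le\int_{B^+}\int_{s\in B,\ s\sim s'}\mathcal K(s,s')\,ds\,ds'\le2e^{C\alpha^5\Lambda N-c\alpha^3N}\mathrm{vol}(B^+).$$
This proves the proposition for small $\alpha$. ∎

### 4.5. The entropy bound

We can now prove the main result.

**Theorem 15.** *For every admissible $\phi$ and every $g>1$, there is $c>0$ such that, with probability tending to one as $N\to\infty$,*
$$cN\le h_{top}(f)\le N\log(3g).$$

*Proof.* The upper bound follows from $\|J\|_{op}\le L$. For the lower bound, fix $\alpha$ small enough for the preceding results, assume the event of Lemma 13, and put $n=\lceil10\log_\mu N\rceil$.

Let $T_0$ and $T_0^+$ be the balls in $E_0$ of radii $\alpha$ and $\alpha(1+3\delta)$. Let $S_1$ consist of the points of $T_0$ that are 1-good throughout $[0,n]$. Given $S_j$, put
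$$T_j(r)=\bigcup_{s\in S_j}\{s':|s'-s|_{jn,s}<r\}.$$
We will choose $r_j\in[N^{-2},2N^{-2}]$ and set
$$T_j=T_j(r_j),\qquad T_j^+=T_j\big(r_j+N^{-2}/(3k)\big).$$
Let $S_{j+1}$ consist of the points of $T_j$ that are 1-good throughout $(jn,(j+1)n]$.

Every point of $T_j$ is 2-good throughout $[0,jn]$. Indeed, by induction and Lemma 6(c), the successive enlargements change the goodness parameter at any given time by a geometric series of sum $O_\alpha(N^{-1/2})$. By (G2), all these points have norm at most $2\alpha$.

To choose $r_j$, take a maximal disjoint family among the ellipsoids defining $T_j(N^{-2})$. By Lemma 6(c), their eightfold dilates cover $T_j(2N^{-2})$. Hence
$$\mathrm{vol}\,T_j(2N^{-2})\le2^{3k}\,\mathrm{vol}\,T_j(N^{-2}).$$
Among $3k$ equal increments of the radius, one therefore gives $\mathrm{vol}\,T_j^+\le2\,\mathrm{vol}\,T_j$. Including the case $j=0$, we always have $\mathrm{vol}\,T_j^+\le e^{\alpha^4N/2}\,\mathrm{vol}\,T_j$.

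Divide $T_j\setminus S_{j+1}$ according to the first time in the new block at which 1-goodness fails. Proposition 14 applies to each part $B$; for $j=0$ this uses Lemma 13. For $j=0,1$, we have $B^+\subset T_0^+$. For $j\ge2$, a point of $B^+$ is reached from $S_j\subset T_{j-1}$ by two displacements, each of length at most $1$ at a time at least $jn-W$. By (G2) and Lemma 6(c), their total length at time $(j-1)n$ is at most $C\mu^{-0.99(n-W)}\le N^{-9}$. Thus $B^+\subset T_{j-1}^+$.

With $T_{-1}=T_0$, we conclude that
$$\mathrm{vol}\,T_{j+1}\ge\mathrm{vol}\,S_{j+1}\ge\mathrm{vol}\,T_j-ne^{-\alpha^4N/2}\,\mathrm{vol}\,T_{j-1}.$$
For large $N$, induction gives $\mathrm{vol}\,S_{j+1}\ge\frac12\mathrm{vol}\,T_j$. Hence
$$\mathrm{vol}\,S_j\ge2^{-j}\,\mathrm{vol}\,T_0\qquad\text{for every }j.\tag{17}$$

Let $s\in S_j$, and suppose that $\|x_i(s')-x_i(s)\|\le N^{-2}$ for all $i\le jn$. We claim that $|s'-s|_{i,s}\le2N^{-2}$ for all these $i$. This is clear at $i=0$. The bound at $i$ gives $|s'-s|_{i+1,s}\le2LN^{-2}\le1/N$, and Lemma 6(c) then gives the bound at $i+1$.

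By (G2), the set of such $s'$ has volume at most $C_N\mu^{-0.99kjn}$. By (17), a maximal $(jn,N^{-2})$-separated subset of $x^\circ+S_j$ has at least $c_N2^{-j}\mu^{0.99kjn}$ points. Letting $j\to\infty$ at fixed $N$ gives
$$h_{top}(f)\ge0.99k\log\mu-\frac{\log2}{n}\ge\frac{\alpha\log\mu}{2}N.\qquad∎$$

### 4.6. Examples

The functions $\tanh x$, $\mathrm{erf}(\sqrt\pi x/2)$ and $\frac2\pi\arctan(\pi x/2)$ are admissible. Each of the corresponding networks therefore has topological entropy of order $N$ at every gain $g>1$.

## 5. Relationship between topological entropy and Lyapunov exponents

Extensive chaos is often expressed through the number of unstable directions. Theorem 15 gives such a statement at infinite time.

**Corollary 16.** *There is $c>0$ such that, with probability tending to one, $f$ has an ergodic invariant measure with entropy at least $cN$ and at least $cN$ positive Lyapunov exponents.*

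*Proof.* Choose an ergodic measure with entropy at least $h_{top}(f)/2$. Each of its exponents is at most $\log L$. Ruelle's inequality gives at least $h_{top}(f)/(2\log L)$ positive exponents. ∎

Next, let us consider a random initial state.

**Theorem 17.** *Let $x_0$ have independent $\mathcal N(0,q)$ coordinates, independent of $J$. There is $c>0$ such that the following holds with probability tending to one. For every $t\le e^{cN}$, the matrix $Df^t(x_0)$ has at least $cN$ singular values that are at least $\mu^{0.99t}$.*

*Proof.* Write $x_0=x^\circ+s$, with $s\in E_0$ and $x^\circ\perp E_0$. The law of $s$ is a mixture of uniform laws on centered balls, whose radii concentrate at $\sqrt{q\alpha}$. With probability tending to one, the radius lies in $[\alpha,2\sqrt\alpha]$ and $|\|x^\circ\|^2-q|\le2\alpha$. Condition on $x^\circ$ and on the radius.

Lemma 13 covers the times up to $11W$. For any later time, let $B$ be the set of points in the ball that first fail to be 1-good at that time. The set $B^+$ lies in the $(1+2\delta)$-fold dilate of the ball. By Proposition 14, the relative volume of $B$ is at most $e^{-\alpha^4N/2}$. Sum over the times up to $e^{\alpha^4N/4}$ and apply (G2). ∎

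## 6. Conclusion

We have shown that the topological entropy of a noiseless Gaussian recurrent network is proportional to its size at every gain above one. The proof uses the randomness of the weights only on time windows whose length does not depend on $N$. A volume estimate then extends the resulting expansion to all times.

The constant obtained is small, and we do not show that $h_{top}(f)/N$ converges. The measure in Corollary 16 need not describe Lebesgue-typical orbits, which Theorem 17 controls only for an exponentially long time. The continuous-time equation of [SCS88] is not covered, since its mean-field state involves correlations between different times.

## Appendix A. Properties of Gaussian matrices

*Proof of Lemma 1.* Conditionally on the earlier answers, the restriction of $J$ to the orthogonal complement of the earlier queries has its original Gaussian law. This follows by induction from the independence of orthogonal components of each row. A new query has Euclidean length $\sqrt N$, so its answer has independent $\mathcal N(0,g^2)$ coordinates. ∎

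*Proof of Lemma 2.* Bai and Yin proved that, for each fixed $p$, $\limsup_N\|J^p\|_{op}\le(p+1)g^p$ almost surely [BY86]. In particular, $\|J\|_{op}\le L$ with probability tending to one.

Write $\Delta_j=\bar d+Q_j$ and expand a product of $m$ factors. With probability tending to one, the terms containing at most one $Q_j$ have total norm at most $C(m+1)^3(g\bar d)^m$. By (1), we can fix $m$ so that this is at most $1/4$. Every other term contains a factor $QJ^pQ'$ with $1\le p<m$. We show that these factors are uniformly small when $\epsilon_0$ is small.

Each $Q$ is the sum of a diagonal matrix of operator norm at most $\sqrt{\epsilon_0}$ and a diagonal contraction supported on at most $\epsilon_0N$ coordinates. It is therefore enough to bound $\langle u,J^pv\rangle$ for unit vectors with supports of that size.

For fixed $u,v$, query $v,Jv,\dots,J^{p-1}v$. When $\|J\|_{op}\le L$, the vector $J^pv$ is a combination of the $p$ Gaussian answers, with coefficient vector of norm at most $L^{p-1}$. The inner product of $u$ with each answer has variance $g^2/N$. Hence
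$$\mathbb P\big(|\langle u,J^pv\rangle|>\epsilon,\ \|J\|_{op}\le L\big)\le2p\,e^{-c(p,\epsilon)N}.$$
The choices of two supports and of points in $1/4$-nets of their unit spheres number at most $e^{C\epsilon_0\log(1/\epsilon_0)N}$. For small $\epsilon_0$, a union bound gives the required estimate.

Every product of $m$ factors thus has norm at most $1/2$. Dividing longer products into blocks proves the lemma. ∎

*Proof of Lemma 8.* Condition on the earlier answers, and use the new queries as coordinates on $Z$. By Lemma 1, $J|_Z/g$ is a standard Gaussian matrix in these coordinates. All the nets below are chosen in these coordinates before the new answers are revealed.

*Vector experiments.* For fixed arguments, the first norm in (4) is $C(\|z\|+\|z'\|)/\sqrt N$-Lipschitz in the Gaussian matrix. It differs from its $L^2$ norm by more than $(\|z\|+\|z'\|)/\Lambda$ with probability at most $2e^{-cN/\Lambda^2}$.

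A $(\vartheta/\Lambda)$-net of all the arguments has size at most $e^{C\Lambda^8k}$. When $\|J|_{U\oplus Z}\|_{op}\le L$, passing from the net to arbitrary arguments costs at most $\vartheta$. Since $\alpha\Lambda^{10}\to0$, the failure probability is at most $e^{-2N/\Lambda^3}$.

*Frame experiments.* We may assume $\|J|_U\|_{op}\le L$. Fix $T$. The rows of $JT/\sqrt k$ have the form $r_i=b_i+\eta_i$. The $b_i$ are fixed, with $N^{-1}\sum_i|b_i|^2\le4L^2$. The $\eta_i$ are independent centered Gaussians with covariance between $g^2I/(4k)$ and $4g^2I/k$. At least $3N/4$ rows have $|b_i|\le4L$.

For such a row, condition on the preceding rows. Let $X_i$ be the distance of $r_i\otimes r_i$ from the span of the preceding tensors $r_j\otimes r_j$. On the space of symmetric tensors, which has dimension $k(k+1)/2$, the covariance of $r_i\otimes r_i$ is at least $g^4I/(8k^2)$. Therefore, for large $N$,
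$$\mathbb EX_i^2\ge\Big(\frac{k(k+1)}2-N\Big)\frac{g^4}{8k^2}\ge\frac{g^4}{20}.$$
Project $r_i$ onto the ball of radius $6L$. This changes it with probability at most $e^{-ck}$, and changes $X_i$ in $L^2$ by an amount that tends to zero with $N\to\infty$. The modified distance is $(C/\sqrt k)$-Lipschitz in a standard Gaussian vector. Hence, with conditional probability at least $1-e^{-ck}$,
$$X_i\ge g^2/10,\qquad|r_i|\le6L.$$

Except with probability $2^Ne^{-ckN/4}$, at least $N/2$ rows satisfy both inequalities. If there are $p$ such rows, the Gram matrix of their tensors has determinant at least $(g^2/10)^{2p}$ and trace at most $(6L)^4p$. By the arithmetic–geometric mean inequality, at least half of its eigenvalues are at least a constant, which we call $3c_*$. This Gram matrix is a principal submatrix of $R\circ R$. By interlacing, $R\circ R$ has at least $N/4$ eigenvalues that are at least $3c_*$.

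Finally, the allowed maps $T$ have an internal $\alpha^3$-net in operator norm of size at most $e^{C\Lambda^8k^2}$. When $\|J|_{U\oplus Z}\|_{op}\le L$, moving to a net point changes $R\circ R$ by at most $C\alpha\le c_*$. The failure probability is thus at most $e^{-c'kN}\le e^{-2kN/\Lambda^3}$. ∎
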